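# Removing the Step Size from Convex Reformulations over Time-varying Unbalanced Digraphs Takes Exactly (n−1)(m+1) Augmented Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how far the epigraph approach to distributed convex optimization can be improved. For $n$ nodes and $m$ decision variables, that approach adds $n$ augmented variables and minimizes a common linear function over private convex sets with diminishing step sizes. We allow any such reformulation that keeps the decision variables as coordinates and whose sets have closed graphs under linear perturbations of the local objectives. For problems that have multipliers, we prove that the linear function, and with it the step size, can be removed if and only if there are at least $(n-1)(m+1)$ augmented variables. With fewer, no algorithm built from averaging, vanishing step sizes and projection-type steps has summable state errors for all strongly convex problems and initializations. With exactly this number, a projection algorithm converges linearly over uniformly jointly strongly connected digraphs on unconstrained smooth strongly convex problems with Lipschitz Hessians. For $\alpha$-Hölder Hessians with $\alpha<1$, its worst-case error after $k$ steps is of order $k^{-(1+\alpha)/(2-2\alpha)}$. Without step sizes, no number of augmented variables improves this order, provided that a reformulated solution depends smoothly on the first-order data at the optimum.

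## I. INTRODUCTION

In distributed optimization, $n$ nodes minimize a sum of private convex functions of $m$ variables by exchanging states with their neighbors. The distributed subgradient method [1] needs balanced weights, and the push-sum correction [2] needs out-degrees. If only row-stochastic weights are available, the imbalance can be corrected with $n$ additional variables, on fixed digraphs [3] and, more recently, on time-varying ones [4].

Xie, You, Tempo, Song and Wu [5] take a different route. They pass to an epigraph form, in which all nodes share one linear objective and all private data lie in convex constraint sets. The weights then have no effect on the solution set. The price is $n$ augmented variables and a diminishing step size, and their paper closes by asking for fewer variables and faster convergence.

We show that these two goals conflict within this approach, and we find the exact threshold

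$$r^*=(n-1)(m+1).$$

Our lower bounds allow arbitrary private convex sets, subject to a closed-graph condition, and unlimited local computation. The results are as follows.

1. With fewer than $r^*$ augmented variables, the linear objective cannot be removed. Under vanishing step sizes, projection-type algorithms then cannot guarantee summable state errors. The hard objectives are quadratics with one kink.
2. With $r^*$ variables, no step size is needed on any problem that has multipliers. On unconstrained smooth strongly convex problems with Lipschitz Hessians, exact local projections converge linearly.
3. For Hölder Hessians, we determine the optimal worst-case rate without step sizes among *first-order* reformulations, in which a solution depends smoothly on the optimizer and on the local values and gradients there. Variables beyond $r^*$ do not improve this rate.

The closest dimension bounds that we know are the minimal lifting theorems of Ryu [6] and of Malitsky and Tam [7]. They show that a splitting built from linear operations and one resolvent of each operator needs a state of dimension $(n-1)m$. Those splittings couple all the operators in a prescribed pattern. Here each node has its own convex set, which may depend nonlinearly on its whole objective, so neither bound implies the other.

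Part of our proof is the exchange argument used by Mount and Reiter [8] and Hurwicz [9] to bound message spaces in economics. On its own, it gives only $(n-1)m$ augmented variables. To reach the exact value, we combine it with a Radon-type partition in one application of the Borsuk–Ulam theorem [10]. A one-sided kink makes the two arguments compatible.

The matching construction uses known tools: convex representations of monotone operators [11]–[13], cuts of the kind used in projective splitting [14], and projected consensus [15], [16]. Passing from an error bound to a rate is also standard [17]. Our contribution on this side is the error bound and the proof that the resulting rate is optimal.

Section II defines convex reformulations and the algorithms that use them. Section III constructs a reformulation with $r^*$ variables. Section IV states and proves the main results, and Section V concludes.

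**Notation.** The Euclidean norm is $\|\cdot\|$, the projection onto a closed convex set $H$ is $\Pi_H$, and $a_+=\max\{a,0\}$. For a convex function $h$, we write $\partial h$ for its subdifferential and $\operatorname{prox}_h$ for its proximal map, and we set $h^\xi(x)=h(x)+\xi^Tx$. We fix a unit vector $u\in\mathbb R^m$ and let $q(x)=\|x\|^2/2$. The spaces

$$\mathcal Y=\Big\{y\in(\mathbb R^m)^n:\sum_j y_j=0\Big\},\qquad \mathcal W=\Big\{w\in\mathbb R^n:\sum_j w_j=0\Big\}$$

satisfy $\dim\mathcal Y+\dim\mathcal W=r^*$.

## II. PROBLEM FORMULATION AND MOTIVATION

### A. Distributed Constrained Optimization

The nodes in $\mathcal V=\{1,\dots,n\}$, where $n\ge2$, are to solve

$$\min_{x\in\mathbb R^m}\ F(x)=\sum_{j=1}^n h_j(x). \tag{1}$$

Here $h_j$ is a closed proper convex function known only to node $j$. Local constraints are included by setting $h_j=+\infty$ where they fail.

We call (1) *regular* if it has multipliers, that is, if there are $x$ and $y\in\mathcal Y$ with $y_j\in\partial h_j(x)$ for all $j$. Any such $x$ solves (1). A solvable problem is regular whenever the relative interiors of the domains intersect [18, Theorem 23.8].

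At time $k$, node $j$ holds a state $\theta_j^k$ and forms

$$\lambda_j^k=\sum_{i=1}^n a_{ji}^k\theta_i^k, \tag{2}$$

where $A^k=(a_{ji}^k)$ is nonnegative and row-stochastic. The digraph $\mathcal G^k$ has an edge from $i$ to $j$ when $a_{ji}^k>0$.

We use three classes of unconstrained, strongly convex objectives.

- $\mathcal Q$ consists of the quadratics $q(x)+\xi^Tx$, $\xi\in\mathbb R^m$.
- $\mathcal K$ consists of the kinked quadratics $q(x)+(u^Tx)_++\xi^Tx$, $\xi\in\mathbb R^m$.
- $\mathcal S_\alpha$, for $\alpha\in[0,1]$, consists of the $C^2$ functions with $\mu I\preceq\nabla^2h\preceq LI$ and $\|\nabla^2h(x)-\nabla^2h(z)\|\le M\|x-z\|^\alpha$ for $x\ne z$. The constants $0<\mu<1<L$ and $M>0$ are fixed.

Every problem with objectives in these classes is regular and has a unique solution.

### B. Convex Reformulations and Their Algorithms

The epigraph form of [5] minimizes $\sum_jt_j$ over the intersection of the sets $\{(x,t):h_j(x)\le t_j\}$. We keep this structure and let the sets be arbitrary.

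**Definition 1 (Convex reformulation).** Let $\mathcal F$ be a class of closed proper convex functions that is closed under adding linear functions. A *convex reformulation* of $\mathcal F$ with $r$ augmented variables consists of a vector $c\in\mathbb R^{m+r}$ and closed convex sets $\Theta_j(h)\subseteq\mathbb R^{m+r}$, for $j\in\mathcal V$ and $h\in\mathcal F$, with two properties.

(R1) For every regular problem with objectives in $\mathcal F$, the problem

$$\min\ c^T\theta\quad\text{subject to}\quad\theta\in\Theta_1(h_1)\cap\dots\cap\Theta_n(h_n) \tag{3}$$

has a solution. The first $m$ coordinates of each solution, called its $x$-part, solve (1).

(R2) For all $j$ and $h$, the set $\{(\xi,\theta):\theta\in\Theta_j(h^\xi)\}$ is closed.

**Definition 2 (First-order reformulation).** A reformulation is *first-order on $\mathcal S_\alpha$* if $\mathcal S_\alpha\subseteq\mathcal F$ and there is a $C^2$ map $\Phi:\mathbb R^m\times\mathcal Y\times\mathbb R^n\to\mathbb R^{m+r}$ such that

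$$\Phi\big(x^*,(\nabla h_j(x^*))_j,(h_j(x^*))_j\big)$$

solves (3) for every problem with objectives in $\mathcal S_\alpha$ and solution $x^*$.

The epigraph form satisfies both definitions with $r=n$.

Fix step sizes $\zeta^k\ge0$ that do not depend on the problem, and a constant $\nu>0$. A *projection-type algorithm* sets $p_j^k=\lambda_j^k-\zeta^kc$ and chooses $\theta_j^{k+1}$ so that

$$\|\theta_j^{k+1}-z\|^2\le\|p_j^k-z\|^2-\nu\|\theta_j^{k+1}-p_j^k\|^2\qquad\text{for all }z\in\Theta_j(h_j). \tag{4}$$

The choice may be random and may depend on the past.

A projection onto a closed convex superset of $\Theta_j(h_j)$, relaxed by $\beta\in(0,2)$, satisfies (4) with $\nu=(2-\beta)/\beta$. This includes Polyak steps. By the Cauchy–Schwarz inequality, a composition of $\ell$ such steps satisfies (4) with the smallest of their constants divided by $\ell$. Hence every sample path of the algorithm in [5] satisfies (4).

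The step size enters only through $\zeta^kc$. We therefore ask how large $r$ must be before one can take $c=0$.

## III. A DISTRIBUTED ALGORITHM WITHOUT STEP SIZES

### A. A Reformulation with Zero Objective

Let the state $\theta=(x,y,t)$ range over $\mathcal Z=\mathbb R^m\times\mathcal Y\times\mathcal W$. Orthonormal bases of $\mathcal Y$ and $\mathcal W$ identify $\mathcal Z$ with $\mathbb R^{m+r^*}$. Define

$$\begin{aligned}G(h)&=\overline{\operatorname{conv}}\,\{(z,v,\tau):v\in\partial h(z),\ \tau\ge z^Tv\},\\ \Theta_j(h)&=\{\theta\in\mathcal Z:(x,y_j,t_j)\in G(h)\}.\end{aligned} \tag{5}$$

The set $G(h)$ is the epigraph of the largest convex representation of $\partial h$ [12], [13].

For $\theta\in\mathcal Z$, put $z_j=\operatorname{prox}_{h_j}(x+y_j)$ and $v_j=x+y_j-z_j$, so that $v_j\in\partial h_j(z_j)$. These vectors define the half-space

$$H_j(\theta)=\{(x',y',t')\in\mathcal Z:\ v_j^Tx'+z_j^Ty_j'-z_j^Tv_j-t_j'\le0\}. \tag{6}$$

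At $\theta$ itself, the affine function in (6) takes the value

$$\rho_j(\theta)=\|x-z_j\|^2+x^Ty_j-t_j,$$

which is continuous in $\theta$.

**Lemma 1 (Exactness).** *We have $\Theta_j(h_j)\subseteq H_j(\theta)$ for every $\theta\in\mathcal Z$. Moreover, the following statements are equivalent:*

*(a) $\theta\in\Theta_j(h_j)$ for all $j$;*

*(b) $\rho_j(\theta)\le0$ for all $j$;*

*(c) $y_j\in\partial h_j(x)$ and $t_j=x^Ty_j$ for all $j$.*

*With $c=0$, the sets (5) form a convex reformulation of the class of all closed proper convex functions. It is first-order on each $\mathcal S_\alpha$.*

*Proof.* At a generator $(z,v,\tau)$ of $G(h_j)$, the affine function in (6) is at most $-(z-z_j)^T(v-v_j)$. This is nonpositive by monotonicity, which proves the inclusion and shows that (a) implies (b).

Since $y\in\mathcal Y$ and $t\in\mathcal W$, we have $\sum_j\rho_j(\theta)=\sum_j\|x-z_j\|^2$. Thus (b) forces $z_j=x$, $v_j=y_j$ and $\rho_j(\theta)=0$ for all $j$, which gives (c). By (5), (c) implies (a). This proves (R1).

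Next, $(x,y_j,t_j)\in G(h^\xi)$ if and only if $(x,y_j-\xi,t_j-\xi^Tx)\in G(h)$. This proves (R2). Finally, by (c), we may take the value of $\Phi$ to be $(x,y,(x^Ty_j)_j)$, where $x$ and $y$ are its first two arguments. ∎

### B. The Projected Algorithm

> **Algorithm 1.** Fix $\beta\in(0,2)$ and one of the options P and C. Each node $j$ starts from any $\theta_j^0\in\mathcal Z$ and repeats the following steps.
>
> 1. Broadcast $\theta_j^k$ and form $\lambda_j^k$ by (2).
> 2. Set $H=\Theta_j(h_j)$ under option P (projection), or $H=H_j(\lambda_j^k)$ under option C (cut).
> 3. Set $\theta_j^{k+1}=\lambda_j^k+\beta\big(\Pi_H(\lambda_j^k)-\lambda_j^k\big)$.

Both options satisfy (4) with $c=0$ and $\nu=(2-\beta)/\beta$.

**Remark 1.** Option C costs one local proximal evaluation, and option P costs a projection onto (5). Both are in general more expensive than the subgradient steps in [5]. Our rates count communication rounds and are proved for option P. We also require regularity, which [5] does not assume.

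## IV. LOWER BOUNDS AND CONVERGENCE ANALYSIS

### A. Assumptions and Main Results

The convergence result uses the network assumptions of [5]. The lower bounds hold for every sequence of row-stochastic matrices.

**Assumption 1 (Connectivity).** For some integer $B\ge1$, the union of any $B$ consecutive digraphs $\mathcal G^k$ is strongly connected.

**Assumption 2 (Weights).** Each $A^k$ has a positive diagonal, and its positive entries are at least a constant $\gamma>0$.

For a solution $\theta^*$ of (3), write $E^k=\max_j\|\theta_j^k-\theta^*\|$.

**Theorem 1 (Necessary number of variables).** *Consider a convex reformulation of $\mathcal F$ with $r$ augmented variables. Suppose that one of the following holds:*

*(a) $\mathcal K\subseteq\mathcal F$ and $r<r^*$;*

*(b) $\mathcal Q\subseteq\mathcal F$ and $r<(n-1)m$;*

*(c) the reformulation is first-order on some $\mathcal S_\alpha$ and $r<r^*$.*

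*Then the corresponding class $\mathcal K$, $\mathcal Q$ or $\mathcal S_\alpha$ supplies problems of the following two kinds.*

*(i) Problem (3) has a feasible point $\hat\theta$ whose $x$-part does not solve (1). If $\sum_k\zeta^k<\infty$ and all nodes start from $\hat\theta$ at a sufficiently late time, then in every run of (4) the $x$-parts stay bounded away from the solution.*

*(ii) If $\zeta^k\to0$, then for every solution $\theta^*$ of (3) there is $\kappa>0$ such that every run of (4) satisfies*

$$E^k+E^{k+1}\ge\kappa\zeta^k\qquad\text{for all large }k.$$

*In particular, $c\ne0$. No projection-type algorithm with $\zeta^k\to0$ achieves $\sum_kE^k<\infty$ for all problems, starting times and initial states.*

**Theorem 2 (Convergence with $r^*$ variables).** *Let Assumptions 1 and 2 hold, and let (1) be regular. Under either option of Algorithm 1, all states converge to a common point $\theta^*$ whose $x$-part solves (1). If all $h_j\in\mathcal S_\alpha$ and option P is used, then for $k\ge1$,*

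$$E^k\le\begin{cases}C\varrho^k,&\alpha=1,\\ Ck^{-(1+\alpha)/(2-2\alpha)},&0\le\alpha<1.\end{cases}$$

*The constants $C$ and $\varrho\in(0,1)$ depend only on $n,B,\gamma,\beta,\alpha,\mu,L,M$ and on a bound for the norms of $\theta^*$ and the initial states.*

**Theorem 3 (Optimal rate for any number of variables).** *Let $0\le\alpha<1$ and $\nu>0$. Consider a reformulation that is first-order on $\mathcal S_\alpha$, with any $r$, and let $\zeta^k\equiv0$. There are a state $\hat\theta$ and a constant $c_0>0$ with the following property. For each $k\ge1$, there is a problem with objectives in $\mathcal S_\alpha$ and solution $x^*$ on which every run of (4) from $\theta_1^0=\dots=\theta_n^0=\hat\theta$ has $x$-parts satisfying*

$$\|x_j^k-x^*\|\ge c_0k^{-(1+\alpha)/(2-2\alpha)}\qquad\text{for all }j.$$

*The solutions of these problems, and the local gradients there, are bounded uniformly in $k$.*

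Theorem 1(a) and Lemma 1 show that $r^*$ is the least number of augmented variables that permits $c=0$ on any class containing $\mathcal K$. Theorems 1(c) and 2 show that, among first-order reformulations of $\mathcal S_1$, it is also the least number that permits linear convergence from every start under (4) with $\zeta^k\to0$.

**Remark 2.** Theorem 1 also covers common fixed point algorithms $\theta_j^{k+1}=T_j[h_j](\lambda_j^k)$, as in [16]. Suppose that each map is quasi-nonexpansive in the Euclidean norm and that $T_j[h^\xi](\theta)$ is continuous in $(\xi,\theta)$. The fixed point sets are then closed and convex and satisfy (R2). If the nodes converge from every initial state to a common point with an optimal $x$-part, then (R1) holds with $c=0$. Hence such an algorithm needs a state of dimension at least $m+r^*=n(m+1)-1$ on $\mathcal K$.

### B. Proof of Theorem 1

The proof has three steps. A topological lemma produces a coincidence between two convex combinations of reformulated solutions. We then show that this coincidence is impossible when $c=0$. Finally, we reduce a general objective to that case.

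For $\xi\in\mathcal Y$, let $|\xi|=\sum_j\|\xi_j\|$. For $w\in\mathcal W$, let $s(w)=\sum_i(w_i)_+=\|w\|_1/2$, so that $s(-w)=s(w)$.

**Lemma 2 (Coincidence).** *Let $K^0,\dots,K^n$ be maps from $\mathcal Y$ to nonempty convex subsets of $\mathbb R^{m+r}$, each with a closed graph. Suppose that all points of $K^0(\xi)$ have $x$-part $0$, and that all points of $K^i(\xi)$ have $x$-part $u$ for $i\ge1$. Define the Minkowski sum*

$$K(\xi,w)=(1-s(w))K^0(\xi)+\sum_{i=1}^n(w_i)_+K^i(\xi).$$

*Let $\mathcal W'$ be a subspace of $\mathcal W$ with $r<\dim\mathcal Y+\dim\mathcal W'$. Then there are $\xi,\xi'\in\mathcal Y$ and $w\in\mathcal W'$ with $|\xi-\xi'|\le1$, $\|w\|_1\le1$ and $(\xi-\xi',w)\ne0$ such that*

$$K(\xi,w)\cap K(\xi',-w)\ne\varnothing.$$

*Proof.* For each integer $R\ge1$, consider the set of $\xi$ for which every $K^i(\xi)$ contains a point of norm at most $R$. These sets are closed and cover $\mathcal Y$. By Baire's theorem, one of them contains a ball $U=\{\xi:|\xi-\xi^0|\le\delta\}$ with $0<\delta\le1/2$. Fix this $R$.

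Let $\varepsilon>0$, and cover $U$ by finitely many open balls of radius $\varepsilon$ centered in $U$. At each center, choose a point of $K^i$ of norm at most $R$. Combining these points by a partition of unity gives a continuous map $g_\varepsilon^i$ on $U$. Each value $g_\varepsilon^i(\xi)$ is a convex combination of points of norm at most $R$ taken from sets $K^i(\tilde\xi)$ with $|\tilde\xi-\xi|<\varepsilon$.

The set

$$S=\{(\eta,w)\in\mathcal Y\times\mathcal W':|\eta|/\delta+\|w\|_1=1\}$$

is the unit sphere of a normed space of dimension greater than $r$. On $S$, define the continuous map

$$g_\varepsilon(\eta,w)=(1-s(w))g_\varepsilon^0(\xi^0+\eta)+\sum_{i=1}^n(w_i)_+g_\varepsilon^i(\xi^0+\eta).$$

Its $x$-part is $s(w)u$, which agrees at antipodal points. By the Borsuk–Ulam theorem, every continuous map from $S$ to $\mathbb R^r$ agrees at some antipodal pair. Applying this to the last $r$ coordinates gives $(\eta_\varepsilon,w_\varepsilon)\in S$ with

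$$g_\varepsilon(\eta_\varepsilon,w_\varepsilon)=g_\varepsilon(-\eta_\varepsilon,-w_\varepsilon). \tag{7}$$

By Carathéodory's theorem, each point $g_\varepsilon^i(\xi^0\pm\eta_\varepsilon)$ is a convex combination of $m+r+1$ of the points described above. Let $\varepsilon\to0$ along a sequence for which these points and their weights converge and $(\eta_\varepsilon,w_\varepsilon)\to(\eta,w)\in S$. Since the graphs are closed and the values are convex, the limit of $g_\varepsilon^i(\xi^0\pm\eta_\varepsilon)$ lies in $K^i(\xi^0\pm\eta)$. Passing to the limit in (7) proves the claim with $\xi=\xi^0+\eta$ and $\xi'=\xi^0-\eta$. ∎

**Proposition 1 (No zero objective).** *In each of the cases (a)–(c) of Theorem 1, there is no such reformulation with $c=0$.*

*Proof.* Suppose that there is one. The $x$-part of every feasible point of (3) then solves (1).

Let $\varphi(x)=q(x)+(u^Tx)_+$ in case (a), and let $\varphi=q$ otherwise. For $\xi\in\mathcal Y$, define $n+1$ problems.

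- In $P^0(\xi)$, node $j$ holds $\varphi^{\xi_j}$. The total objective is $n\varphi$, and the solution is $0$.
- For $i\ge1$, the problem $P^i(\xi)$ is obtained from $P^0(\xi)$ by replacing $\xi_i$ with $\xi_i-n\nabla\varphi(u)$. Only node $i$ changes, and the solution is $u$.

In cases (a) and (b), let $K^i(\xi)$ be the feasible set of (3) for $P^i(\xi)$. In case (c), let it consist of the single feasible point given by $\Phi$. The graphs are closed by (R2) or by continuity of $\Phi$, respectively.

Apply Lemma 2 with $\mathcal W'=\{0\}$ in case (b) and $\mathcal W'=\mathcal W$ otherwise. We obtain a point $\theta\in K(\xi,w)\cap K(\xi',-w)$, whose $x$-part is $s(w)u$.

For $J\subseteq\mathcal V$, let $P_J$ be the hybrid problem in which node $j$ holds $\varphi^{\xi_j'}$ if $j\in J$, and $\varphi^{\xi_j}$ otherwise. Its total objective is

$$n\varphi(x)+\sigma_J^Tx,\qquad\sigma_J=\sum_{j\in J}(\xi_j'-\xi_j).$$

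Note that $\|\sigma_J\|\le1$ and $\sigma_{\mathcal V\setminus J}=-\sigma_J$.

*Suppose that $w=0$.* Then $\theta\in K^0(\xi)\cap K^0(\xi')$, so $\theta$ is feasible for every hybrid. Hence $0$ solves both $P_J$ and $P_{\mathcal V\setminus J}$, which means that $\pm\sigma_J\in n\partial\varphi(0)$. The set $\partial\varphi(0)$ is either $\{0\}$ or the segment $[0,u]$, so $\sigma_J=0$. Taking each singleton for $J$ gives $\xi=\xi'$, contrary to Lemma 2. This completes case (b).

*Suppose that $w\ne0$.* Then $0<s(w)\le1/2$. Take $J=\{j:w_j>0\}$.

If $j\notin J$, then $K^j(\xi)$ has weight zero in $K(\xi,w)$. All the other sets $K^i(\xi)$ lie in the convex set $\Theta_j(\varphi^{\xi_j})$, so this set contains $\theta$. If $j\in J$, the same argument for $K(\xi',-w)$ gives $\theta\in\Theta_j(\varphi^{\xi_j'})$. Thus $\theta$ is feasible for $P_J$, and

$$s(w)u\ \text{ solves }P_J. \tag{8}$$

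In case (a), the derivative of the objective of $P_J$ at $s(w)u$ in the direction $u$ is

$$ns(w)+n+\sigma_J^Tu>0.$$

This contradicts (8).

In case (c), choose a smooth, compactly supported function $\psi$ that vanishes near $0$ and near $u$ and has $\nabla\psi(s(w)u)\ne0$. Scale it so that $q+\psi\in\mathcal S_\alpha$. Add $\psi$ to the objective of node 1 in all the problems above.

For $P^i(\xi)$ and $P^i(\xi')$, this changes neither the solution nor the local values and gradients there. The points given by $\Phi$ are therefore unchanged, and the derivation of (8) applies to the modified problems with the same $\theta$. Hence $s(w)u$ minimizes the objective of $P_J$ both with and without $\psi$. This contradicts $\nabla\psi(s(w)u)\ne0$. ∎

*Proof of Theorem 1.* Restrict the reformulation to $\mathcal K$, $\mathcal Q$ or $\mathcal S_\alpha$, according to the case. Every choice of $n$ objectives from this class is a regular problem.

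(i) If all feasible points always had optimal $x$-parts, the same sets would form a reformulation with zero objective, with the same $\Phi$ in case (c). Proposition 1 excludes this, so a problem and a point $\hat\theta$ as claimed exist. Taking $z=\hat\theta$ in (4) gives

$$\max_j\|\theta_j^{k+1}-\hat\theta\|\le\max_j\|\theta_j^k-\hat\theta\|+\zeta^k\|c\|.$$

A run started from $\hat\theta$ at time $k_0$ thus stays within $\|c\|\sum_{k\ge k_0}\zeta^k$ of $\hat\theta$. For large $k_0$, this is less than the distance from the $x$-part of $\hat\theta$ to the solution.

(ii) Let $b_j(h)=\inf\{c^T\theta:\theta\in\Theta_j(h)\}$. Suppose that the optimal value of (3) equals $b_j(h_j)$ for every problem and every $j$. The objectives can be chosen independently and $n\ge2$, so all the numbers $b_j(h)$ equal one constant $b$.

The sets $\Theta_j(h)\cap\{\theta:c^T\theta=b\}$ satisfy (R2), and their intersection is the solution set of (3). They therefore form a reformulation with zero objective, again with the same $\Phi$ in case (c). This contradicts Proposition 1.

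Hence there are a problem, a node $j$ and a point $z\in\Theta_j(h_j)$ such that $\delta=c^T(\theta^*-z)>0$ for every solution $\theta^*$. Put $D=\|\theta^*-z\|>0$. By (4) and the triangle inequality,

$$D-E^{k+1}\le\|\theta_j^{k+1}-z\|\le\|\theta^*-z-\zeta^kc\|+E^k.$$

As $\zeta\to0$, we have $\|\theta^*-z-\zeta c\|=D-\zeta\delta/D+O(\zeta^2)$. This proves (ii) with $\kappa=\delta/(2D)$.

The last assertion follows from (i) if $\sum_k\zeta^k<\infty$, and from (ii) otherwise. ∎

### C. Proof of Theorem 2

We need a standard fact about the weights and an error bound for the sets (5).

**Lemma 3** ([19]; see also [5, Lemma 2])**.** *Under Assumptions 1 and 2, there are probability vectors $\pi^k$ with $(\pi^k)^T=(\pi^{k+1})^TA^k$ and $\pi_j^k\ge\gamma^{(n-1)B}$ for all $j$ and $k$.*

**Lemma 4 (Error bound).** *Let all $h_j\in\mathcal S_\alpha$, and let $\theta^*$ be the unique common point of the sets (5). For $\theta\in\mathcal Z$, put $\eta=\max_j\operatorname{dist}(\theta,\Theta_j(h_j))$. If $\|\theta\|,\|\theta^*\|\le R$, then*

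$$\|\theta-\theta^*\|\le C\eta^{(1+\alpha)/2},$$

*where $C$ depends only on $n,\alpha,\mu,L,M,R$.*

*Proof.* Let $h\in\mathcal S_\alpha$, and let $(x,v,\tau)$ be a convex combination of generators of $G(h)$. There is a finitely supported random vector $Z$ with

$$x=\mathbb EZ,\qquad v=\mathbb E\nabla h(Z),\qquad\tau\ge\mathbb E[Z^T\nabla h(Z)].$$

Strong convexity gives

$$\tau-x^Tv\ge\mathbb E\big[(Z-x)^T(\nabla h(Z)-\nabla h(x))\big]\ge\mu\,\mathbb E\|Z-x\|^2.$$

In the Taylor expansion of $\nabla h(Z)$ about $x$, the linear term has mean zero. Hence $\|v-\nabla h(x)\|\le M\,\mathbb E\|Z-x\|^{1+\alpha}$. Jensen's inequality now yields

$$\tau\ge x^Tv,\qquad\|v-\nabla h(x)\|\le M\Big(\frac{\tau-x^Tv}{\mu}\Big)^{(1+\alpha)/2}. \tag{9}$$

By continuity, (9) holds on all of $G(h)$.

Let $d_j(\theta)=t_j-x^Ty_j$. These functions sum to zero on $\mathcal Z$ and are Lipschitz on bounded sets. Let $\theta^{(j)}$ be the projection of $\theta$ onto $\Theta_j(h_j)$, and note that $\eta\le2R$. The numbers $d_j(\theta^{(j)})$ are nonnegative by (9), and their sum is at most $C\eta$. Thus each is at most $C\eta$. Applying (9) at $\theta^{(j)}$ and moving back to $\theta$ gives

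$$|d_j(\theta)|\le C\eta,\qquad\|y_j-\nabla h_j(x)\|\le C\eta^{(1+\alpha)/2}. \tag{10}$$

Since $\sum_jy_j=0$, we obtain

$$n\mu\|x-x^*\|\le\|\nabla F(x)\|\le C\eta^{(1+\alpha)/2}.$$

By Lemma 1, $y_j^*=\nabla h_j(x^*)$ and $t_j^*=(x^*)^Ty_j^*$. So (10) gives a bound of the same order first for $y_j-y_j^*$ and then for $t_j-t_j^*$. ∎

*Proof of Theorem 2.* By regularity and Lemma 1, the sets (5) have a common point. Let $\theta^*$ be any such point. By (2) and (4), $E^k$ is nonincreasing, so the states are bounded.

Put $V^k=\sum_j\pi_j^k\|\theta_j^k-\theta^*\|^2$. We have the identity

$$\|\lambda_j^k-\theta^*\|^2=\sum_ia_{ji}^k\|\theta_i^k-\theta^*\|^2-\sum_ia_{ji}^k\|\theta_i^k-\lambda_j^k\|^2.$$

Together with (4) and Lemma 3, it gives

$$V^k-V^{k+1}\ge\gamma^{(n-1)B}\sum_j\Big(\sum_ia_{ji}^k\|\theta_i^k-\lambda_j^k\|^2+\nu\|\theta_j^{k+1}-\lambda_j^k\|^2\Big). \tag{11}$$

Let $\Delta_k=(V^k-V^{k+B})^{1/2}$, which tends to zero. For $k\le l<k+B$, (11) bounds $\|\theta_j^{l+1}-\lambda_j^l\|$ by $C\Delta_k$. It also bounds $\|\theta_i^l-\lambda_j^l\|$ by $C\Delta_k$ whenever $a_{ji}^l>0$, which includes $i=j$.

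Thus each node moves by $O(\Delta_k)$ during this window. Any two nodes joined by an edge in the window are within $O(\Delta_k)$ of each other. By Assumption 1,

$$\|\theta_j^k-\theta_1^k\|+\|\lambda_j^k-\theta_1^k\|+\|\theta_j^{k+1}-\lambda_j^k\|\le C\Delta_k\qquad\text{for all }j. \tag{12}$$

Under either option,

$$\|\theta_j^{k+1}-\lambda_j^k\|\ge\beta\operatorname{dist}\big(\lambda_j^k,H_j(\lambda_j^k)\big).$$

The normals of these half-spaces are bounded because proximal maps are nonexpansive. Therefore $\rho_j(\lambda_j^k)_+\to0$. By (12) and Lemma 1, every cluster point of $\theta_1^k$ lies in all the sets (5).

Take such a cluster point as $\theta^*$. Then $V^k$ is nonincreasing and, by (12), tends to zero along a subsequence. Since $(E^k)^2\le\gamma^{-(n-1)B}V^k$, all states converge to $\theta^*$.

Now let all $h_j\in\mathcal S_\alpha$ and use option P. Then (12) gives $\operatorname{dist}(\theta_1^k,\Theta_j(h_j))\le C\Delta_k$. Lemma 4 and (12) imply $V^k\le C\Delta_k^{1+\alpha}$. Hence, for some $\kappa\in(0,1)$,

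$$V^{k+B}\le V^k-\kappa(V^k)^{1+p},\qquad p=\frac{1-\alpha}{1+\alpha}.$$

For $\alpha=1$, this is a linear rate. For $\alpha<1$, convexity of $V\mapsto V^{-p}$ gives $(V^{k+B})^{-p}\ge(V^k)^{-p}+p\kappa$ as long as $V^{k+B}>0$. Thus $V^k\le Ck^{-1/p}$, which proves the stated bound. ∎

### D. Proof of Theorem 3

We first show that a nearly feasible state can only be left slowly. We then construct a nearly feasible state whose $x$-part has a much larger error.

**Lemma 5 (Slow drift).** *Suppose that $\operatorname{dist}(\hat\theta,\Theta_j(h_j))\le\eta$ for all $j$. If $\zeta^k\equiv0$ and all nodes start from $\hat\theta$, then every run of (4) satisfies*

$$\max_j\|\theta_j^k-\hat\theta\|\le\eta\sqrt{k/\nu}.$$

*Proof.* Choose $z\in\Theta_j(h_j)$ within $\eta$ of $\hat\theta$, and put $d=\theta_j^{k+1}-\lambda_j^k$. By (4),

$$\begin{aligned}\|\theta_j^{k+1}-\hat\theta\|^2-\|\lambda_j^k-\hat\theta\|^2&=\|\theta_j^{k+1}-z\|^2-\|\lambda_j^k-z\|^2+2d^T(z-\hat\theta)\\&\le-\nu\|d\|^2+2\eta\|d\|\le\eta^2/\nu.\end{aligned}$$

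Averaging does not increase the largest distance to $\hat\theta$, so the claim follows by induction. ∎

*Proof of Theorem 3.* Let $\hat\theta=\Phi(0,0,0)$. This point solves (3) when every node holds $q$. Thus its $x$-part is $0$, and $\hat\theta\in\Theta_j(q)$ for all $j$.

Choose a smooth function $\psi$ with compact support in the open unit ball and $\nabla\psi(0)\ne0$. For $0<\varepsilon\le1$, define

$$h_1(x)=q(x)+\varepsilon^{2+\alpha}\psi(x/\varepsilon),\qquad h_2=\dots=h_n=q.$$

The Hessian of the perturbation is $\varepsilon^\alpha\nabla^2\psi(x/\varepsilon)$. Its supremum norm and its $\alpha$-Hölder seminorm are at most those of $\nabla^2\psi$. After scaling $\psi$ once, we therefore have $h_1\in\mathcal S_\alpha$ for every $\varepsilon$.

Since $\nabla F(0)=\varepsilon^{1+\alpha}\nabla\psi(0)$, the solution $x^*$ and the gradients $\nabla h_j(x^*)$ are bounded uniformly in $\varepsilon$. Moreover,

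$$\|x^*\|\ge c_1\varepsilon^{1+\alpha},\qquad c_1=\frac{\|\nabla\psi(0)\|}{nL}. \tag{13}$$

For $s\in\mathbb R$, consider the auxiliary problem in which node 2 holds $q(x)-ns\,u^Tx$ and all other nodes hold $q$. Its solution is $su$, and the local values and gradients there are polynomials in $s$. Applying $\Phi$ gives a $C^2$ curve $\Gamma(s)$ with $\Gamma(0)=\hat\theta$. This curve does not depend on $\varepsilon$.

The function $h_1$ agrees with $q$ near $\pm\varepsilon u$. For $s=\pm\varepsilon$, giving node 1 the objective $h_1$ therefore changes none of the arguments of $\Phi$ in the auxiliary problem. Hence $\Gamma(\varepsilon)$ and $\Gamma(-\varepsilon)$ lie in $\Theta_1(h_1)$, and so does their midpoint.

By Taylor's theorem, this midpoint is within $c_2\varepsilon^2$ of $\hat\theta$, for some $c_2>0$ independent of $\varepsilon$. Lemma 5 and (13) now give

$$\|x_j^k-x^*\|\ge c_1\varepsilon^{1+\alpha}-c_2\varepsilon^2\sqrt{k/\nu}.$$

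Choose $\varepsilon\in(0,1]$ by

$$\varepsilon^{1-\alpha}=\min\Big\{1,\frac{c_1\sqrt\nu}{2c_2}\Big\}\,k^{-1/2}.$$

The error is then at least $c_1\varepsilon^{1+\alpha}/2$, which is a positive constant times $k^{-(1+\alpha)/(2-2\alpha)}$. ∎

**Remark 3.** Theorems 1 and 3 limit convex reformulations and do not apply to all distributed algorithms. For comparison, adapt the averaging idea of [20] as follows. Each node stores $n$ blocks in $\mathbb R^m$ and mixes them by (2). Node $j$ then replaces block $j$ with $\bar x-\nabla h_j(\bar x)/L$, where $\bar x$ is the mean of its blocks.

For objectives in $\mathcal S_\alpha$, measure the error of block $j$ from $x^*-\nabla h_j(x^*)/L$. A replaced block has at most $1-\mu/L$ times the largest block error. Under Assumptions 1 and 2, the largest error therefore contracts by the factor $1-\gamma^{(n-1)B}\mu/L$ every $(n-1)B+1$ steps.

This scheme has $(n-1)m$ augmented variables, but its analysis relies on smoothness and strong convexity. On $\mathcal S_\alpha$, the last $n-1$ variables and the need for Lipschitz Hessians are thus costs of using first-order convex reformulations.

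## V. CONCLUSION

For regular problems and convex reformulations with closed graphs, removing the step size from the epigraph approach takes exactly $(n-1)(m+1)$ augmented variables. With fewer variables, projection-type algorithms with vanishing step sizes cannot guarantee summable state errors. With this number, exact local projections converge linearly on $\mathcal S_1$. On $\mathcal S_\alpha$ with $\alpha<1$, they attain the best worst-case order available to first-order reformulations without step sizes.

Two questions remain open. Theorem 1(ii) concerns the whole state and does not exclude faster convergence of its $x$-part alone. We also do not know whether Theorems 1(c) and 3 hold without the first-order hypothesis.
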